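\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\prox}{\operatorname{prox}}

\begin{document}
\title{The overshoot and the complexity of a golden ratio algorithm\\ with prescribed stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what the golden ratio algorithm loses on strongly pseudomonotone equilibrium problems when its
stepsizes are prescribed without knowledge of the Lipschitz-type constant $c$. The modulus $\gamma$ is fixed,
$\kappa=c/\gamma\to\infty$, and the feasible set may be unbounded. A tuned constant stepsize halves the error in
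$O(\kappa)$ iterations. For prescribed positive stepsizes the optimal number is
$\kappa^{4-(1+o(1))/(\log_2\log_2\kappa)^2}$: one sequence achieves it for all large $\kappa$, and every sequence
needs it for infinitely many $\kappa$, on an explicit family of strongly monotone equations. More generally, for
schemes with prescribed nonnegative weights that shrink by a factor of at most $\exp(O(n^\alpha))$ in $n$ steps,
$0\le\alpha\le1$, the optimal exponent is $\min\{4,1/\alpha\}$. We also give an integral test for how far the
iterates must first move away from the solution. In this respect no prescribed linear scheme does better than the
golden ratio algorithm.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Variational inequalities, saddle point problems and Nash games can all be written as equilibrium problems (EP)
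\cite{BO}. Malitsky's golden ratio algorithm \cite{M}, which Vinh \cite{V} carried over to this setting, solves one
convex program per iteration. For strongly pseudomonotone bifunctions of Lipschitz type it has two basic versions.
The first one (GRA) has a constant stepsize, computed from an upper bound $c$ for the Lipschitz-type constants. The
second one (MGRA1) needs no such bound. It follows a diminishing, non-summable sequence of stepsizes which is fixed in
advance, see also \cite{HCX}.

Hieu \cite{H} proved that GRA converges $R$-linearly. If $\gamma$ is the modulus of strong pseudomonotonicity and
$\kappa=c/\gamma$, a suitable constant stepsize halves the error in $O(\kappa)$ iterations. He also showed by a scalar
example that MGRA1 does not converge linearly, and he found it slower in experiments. The example concerns only the
tail of the sequence. It leaves open how long MGRA1 needs to reach a given accuracy, and whether a better choice of the
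prescribed stepsizes can remove the advantage of GRA.

Later work on golden ratio algorithms avoids the constant $c$ by computing the stepsizes from the iterates
\cite{ABM,HSM,STV}, as was already proposed in \cite{M}. Lower bounds for prescribed stepsizes have mainly been studied
in minimization. Those in \cite{AS,JH,TFZH} allow the schedule to know the Lipschitz constant. When this constant is
unknown, the estimates of Bach and Moulines \cite{BM} for power-law stepsizes contain an exponentially large
transient. Yang, Li, Fatkhullin and He \cite{YLFH} proved that such a transient does occur for the gradient method with
stepsizes $\eta/\sqrt n$ on smooth nonconvex functions. In their example the iterates blow up in a steep region and
then land in a flat one. This is the closest earlier result that we know, and it concerns one particular rule.

\medskip
\noindent\textbf{Question:} \textit{How close can stepsizes that are prescribed without knowing $c$ come to the
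performance of GRA?}
\medskip

We answer this question for fixed $\gamma$ and $c\to\infty$, with no boundedness assumption on the feasible set.
\begin{itemize}
\item \emph{Overshoot.} Let $\Omega\ge0$ be nondecreasing and convex in $\log c$. MGRA1 can converge on all problems
while staying within $O(e^{\Omega(c)})$ times the initial distance if and only if
$\int_1^\infty\Omega(c)c^{-2}dc=\infty$. This condition is necessary for every linear scheme with prescribed real
coefficients, restarted schemes included (Theorem \ref{th:over}).
\item \emph{Complexity.} With the best prescribed positive stepsizes, MGRA1 halves the error within
$$
\kappa^{\,4-(1+o(1))/(\log_2\log_2\kappa)^2}
$$
iterations, and every choice needs this many for infinitely many $\kappa$ (Theorems \ref{th:low} and \ref{th:up}).
The hard problems are strongly monotone and do not depend on the stepsizes.
\item \emph{Forgetting.} The lower bound holds for all schemes with prescribed nonnegative weights that do not forget old
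information quickly. If the weights may shrink by a factor $\exp(O(n^\alpha))$ in $n$ steps, nothing is gained for
$\alpha\le1/4$, while the optimal exponent is $1/\alpha$ for $1/4<\alpha\le1$ (Theorems \ref{th:low} and
\ref{th:forget}).
\item \emph{Rate.} Prescribed positive stepsizes that give MGRA1 a rate $O(\exp(-\eta n^\beta))$ on every problem, where
$1/2\le\beta<1$, force the exponent up to $1/(\beta(1-\beta))$, and this is sharp (Theorem \ref{th:rate}). This is a
quantitative form of the observation in \cite{H}.
\end{itemize}

Two of our tools are classical. The integral test is that of the Denjoy--Carleman theorem and of Bernstein's weighted
approximation problem \cite{K}, and we use the Poisson inequality in the way Bode's sensitivity integral is used in
control theory. The number $4$ is the optimal competitive ratio of online bidding \cite{CKNY}. The main step of the
paper extracts a bidding strategy from an arbitrary scheme of the above kind.

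Sect.~\ref{pre} fixes the problems and the algorithms. Sect.~\ref{over} treats the overshoot and Sect.~\ref{main} the
complexity. Sect.~\ref{example} applies the results to particular stepsize rules, including the one tested in \cite{H}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{pre}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $f:C\times C\to\mathbb R$ is such that
$f(x,x)=0$ and $f(x,\cdot)$ is convex and lower semicontinuous for every $x\in C$. We consider the problem
$$
\mbox{find } x^\dagger\in C \mbox{ with } f(x^\dagger,y)\ge0 \mbox{ for all } y\in C. \eqno{\rm (EP)}
$$
For $0<\gamma\le c$, let $\cP(\gamma,c)$ be the class of solvable problems (EP) such that, for all $x,y,z\in C$,

\smallskip
\noindent(SP):\quad $f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le-\gamma\|x-y\|^2$;

\smallskip
\noindent(LC):\quad $f(x,y)+f(y,z)\ge f(x,z)-c\|x-y\|^2-c\|y-z\|^2$.

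\smallskip
\noindent The solution $x^\dagger$ is then unique. We put $\kappa=c/\gamma$. An equation $F(x)=0$ is identified with
(EP) for $C=H$ and $f(x,y)=\langle F(x),y-x\rangle$. It belongs to $\cP(\gamma,c)$ if $F$ is $\gamma$-strongly monotone
and $2c$-Lipschitz. We write $\prox_{\lambda g}(z)$ for the minimizer of $\lambda g+\frac12\|\cdot-z\|^2$ on $C$.

\begin{algorithm}[MGRA1 \cite{V}]\label{alg}\ \\
\textbf{Initialization:} Let $\varphi=(1+\sqrt5)/2$. Fix positive numbers $\lambda_1,\lambda_2,\dots$ and take
$\bar x_0=x_1\in C$.\\
\textbf{Iterative Steps:} For $n\ge1$ compute
$$
\bar x_n=\frac{(\varphi-1)x_n+\bar x_{n-1}}{\varphi},\qquad x_{n+1}=\prox_{\lambda_nf(x_n,\cdot)}(\bar x_n).
$$
\end{algorithm}

GRA is the case of a constant sequence. In \cite{V} it is assumed that $\lambda_n\to0$ and $\sum\lambda_n=\infty$. Our
lower bounds need neither assumption. The optimality condition for the proximal step, see \cite[Lemma 1]{H}, reads
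\begin{equation}\label{prox}
\langle x_{n+1}-\bar x_n,\,x_{n+1}-x\rangle\le\lambda_n\bigl(f(x_n,x)-f(x_n,x_{n+1})\bigr),\qquad x\in C.
\end{equation}

The lower bounds will be proved for the following larger classes of methods, which are oblivious in the sense of
\cite{AS}.

\begin{definition}\label{def}
A \emph{prescribed scheme} is a method which, on equations $F(x)=0$, has the form
\begin{equation}\label{scheme}
x_{n+1}=x_1-\sum_{k=1}^nh_{n,k}F(x_k),
\end{equation}
with real weights $h_{n,k}$ that do not depend on $F$ or $x_1$. It belongs to the class $\cM_\alpha$, where
$0\le\alpha\le1$, if all weights are nonnegative and there is $D\ge0$ such that
\begin{equation}\label{memory}
h_{m,k}\le\exp(Dn^\alpha)\,h_{n,k}\qquad(1\le k\le m\le n).
\end{equation}
We allow \eqref{memory} to fail for $k=m\in T$, where $T$ is a set of \emph{trial steps}: it contains no two consecutive
integers, and $h_{m,m}\le e^D$ for $m\in T$.
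\end{definition}

On an equation, Algorithm \ref{alg} gives $x_{n+1}=\bar x_n-\lambda_nF(x_n)$ and
$\bar x_{n+1}=\bar x_n-\varphi^{-2}\lambda_nF(x_n)$. Hence
\begin{equation}\label{weights}
h_{n,n}=\lambda_n,\qquad h_{n,k}=\varphi^{-2}\lambda_k\quad(k<n),
\end{equation}
and MGRA1 belongs to $\cM_0$ for every choice of positive stepsizes. So do the gradient method and the heavy ball method
with nonnegative parameters. The extragradient method with bounded positive stepsizes also belongs to $\cM_0$, with $T$
the set of its predictor steps.

With a prescribed scheme we associate the polynomials
\begin{equation}\label{poly}
p_0=1,\qquad p_n(z)=1-z\sum_{k=1}^nh_{n,k}\,p_{k-1}(z).
\end{equation}
If $H=\mathbb C$ is the real plane and $F(u)=zu$, then $x_{n+1}=p_n(z)x_1$. We need the Poisson inequality.

\begin{lemma}\label{poisson}
For every polynomial $p\ne0$ and every $b>0$,
$$
\log|p(2-b)|\le\int_{\mathbb R}\log|p(2+\ii t)|\,\frac{b\,dt}{\pi(b^2+t^2)}.
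$$
\end{lemma}

Indeed, for a factor $z-\zeta$ the integral equals $\log\max\{|2-b-\zeta|,|2+b-\zeta|\}$.

The next lemma refines the lower bound $4$ for online bidding \cite{CKNY}. Corrections of the same order are known for
search on a line with a bounded range \cite{BDD,LS}, and the proof is a discrete form of Kneser's oscillation test. We
write
$$
\psi_\delta(x)=\Bigl(4-\frac{\delta}{(\log_2x)^2}\Bigr)x .
$$
This function is increasing for large $x$. If $\delta'<\delta$, then
\begin{equation}\label{psi}
\psi_\delta\bigl(x+O(\log x)\bigr)+O(1)\le\psi_{\delta'}(x)\quad\mbox{for large } x.
\end{equation}

\begin{lemma}\label{bid}
Let $b_k>0$, $b_k\to\infty$, and $U_k=b_1+\dots+b_k$. If $\delta>1$, then $U_{k+1}>\psi_\delta(b_k)$ for infinitely many $k$.
\end{lemma}
\begin{proof}
Suppose that $U_{k+1}\le(4-\epsilon_k)b_k$ for all large $k$, where $\epsilon_k=\delta/(\log_2b_k)^2$. Put
$q_k=U_{k+1}/U_k>1$. Dividing by $U_k$ gives $q_k\le(4-\epsilon_k)(1-1/q_{k-1})$, that is,
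$$
q_{k-1}-q_k\ge\frac{(q_{k-1}-2)^2}{q_{k-1}}+\epsilon_k\Bigl(1-\frac1{q_{k-1}}\Bigr)>0 .
$$
So $q_k$ is eventually strictly decreasing, and its limit is $2$. Therefore $b_k\sim U_k/2$ and $\log_2b_k\sim k$. The
numbers $y_k=q_k-2$ are eventually positive and satisfy
\begin{equation}\label{ric}
y_{k-1}-y_k\ge\bigl(\tfrac12-o(1)\bigr)\bigl(y_{k-1}^2+\delta k^{-2}\bigr).
\end{equation}
In particular $1/y_k-1/y_{k-1}\ge\frac12-o(1)$, so $Y=\liminf ky_k$ is finite. Sum \eqref{ric} over $k>n$, multiply by
$n$ and take the lower limit. This gives $2Y\ge Y^2+\delta$, which is impossible for $\delta>1$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The overshoot of MGRA1}\label{over}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
All our upper bounds follow from one estimate, which also covers the initial iterations where the stepsizes are too
large. The second half of its proof adapts the energy argument of \cite{H,M,V}.

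\begin{proposition}\label{est}
Let $\{\lambda_n\}$ be nonincreasing, and suppose that the number $m$ of indices with $c\lambda_n>1/100$ is finite. For
every problem in $\cP(\gamma,c)$ and every $n\ge0$, Algorithm \ref{alg} satisfies
$$
\|x_{n+1}-x^\dagger\|\le3\exp\Bigl(\sum_{k=1}^m\log(1+5c\lambda_k)-\frac\gamma6\sum_{m<k\le n}\lambda_k\Bigr)\|x_1-x^\dagger\|.
$$
\end{proposition}
\begin{proof}
Translate so that $x^\dagger=0$. By (SP), $f(x,0)\le-\gamma\|x\|^2$ on $C$. Let $R_n=\max_{k\le n}\|x_k\|$, so that
$\|\bar x_n\|\le R_n$. We first show that
\begin{equation}\label{growth}
R_{n+1}\le(1+5c\lambda_n)R_n .
\end{equation}
We may assume $\|x_{n+1}\|>R_n$. Take $R$ strictly between these two numbers, and put $\theta=R/\|x_{n+1}\|$ and
$z=\theta x_{n+1}\in C$. The convexity of $f(x_n,\cdot)$ and (LC) give
$$
\theta\bigl(f(x_n,0)-f(x_n,x_{n+1})\bigr)\le f(x_n,0)-f(x_n,z)\le f(z,0)+c\|x_n-z\|^2+c\|z\|^2\le5cR^2 .
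$$
Hence \eqref{prox} with $x=0$ yields $\|x_{n+1}\|^2-R\|x_{n+1}\|\le5c\lambda_nR\|x_{n+1}\|$. Letting $R\downarrow R_n$
proves \eqref{growth}.

Now put $v_n=x_{n+1}-\bar x_n$, so that $v_0=0$. Then
$$
\bar x_{n+1}=\bar x_n+\varphi^{-2}v_n,\qquad x_n=\bar x_n+\varphi^{-1}v_{n-1},\qquad x_{n+1}-x_n=v_n-\varphi^{-1}v_{n-1}.
$$
Let $n>\max\{m,1\}$ and $\rho=\lambda_n/\lambda_{n-1}\le1$. Add \eqref{prox} with $x=0$ to $\rho$ times the same
inequality at step $n-1$ with $x=x_{n+1}$. By (LC),
\begin{equation}\label{sum}
2\langle v_n,x_{n+1}\rangle-2\rho\langle v_{n-1},x_{n+1}-x_n\rangle
\le-2\gamma\lambda_n\|x_n\|^2+2c\lambda_n\bigl(\|x_n-x_{n-1}\|^2+\|x_{n+1}-x_n\|^2\bigr).
\end{equation}
Since $2-\varphi^{-2}=\varphi$, we have
$2\langle v_n,x_{n+1}\rangle=\varphi^2(\|\bar x_{n+1}\|^2-\|\bar x_n\|^2)+\varphi\|v_n\|^2$. Young's inequality gives
\begin{gather*}
2\langle v_{n-1},x_{n+1}-x_n\rangle\le\tfrac\varphi2\|v_n\|^2,\qquad
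2\|x_n\|^2\ge\|\bar x_n\|^2-2\|v_{n-1}\|^2,\\
\|x_{k+1}-x_k\|^2\le2\|v_k\|^2+2\|v_{k-1}\|^2\quad(k\ge1).
\end{gather*}
Insert these relations into \eqref{sum} and use $\gamma\lambda_n\le c\lambda_n\le1/100$. We obtain
$$
\varphi^2\|\bar x_{n+1}\|^2+\tfrac34\|v_n\|^2\le(\varphi^2-\gamma\lambda_n)\|\bar x_n\|^2
+\tfrac1{10}\|v_{n-1}\|^2+\tfrac1{25}\|v_{n-2}\|^2 .
$$
Therefore $E_n=\varphi^2\|\bar x_n\|^2+\frac34\|v_{n-1}\|^2+\frac14\|v_{n-2}\|^2$ satisfies
$$
E_{n+1}\le(1-\gamma\lambda_n/3)E_n\qquad(n>\max\{m,1\}).
$$
For $n\ge2$ we have $\|x_n\|^2\le\frac73\varphi^{-2}E_n\le E_n$ by the Cauchy--Schwarz inequality, and
$E_n\le(\varphi^2+4)R_n^2\le7R_n^2$. Together with \eqref{growth}, this proves the claim for $m\ge1$, with $\sqrt7$ in
place of $3$. For $m=0$ the first step costs an additional factor of at most $1.05\,e^{1/600}<3/\sqrt7$.
\end{proof}

In particular, the constant stepsize $1/(100c)$ halves the error in $O(\kappa)$ iterations, and its iterates stay within
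three times the initial distance. Without knowledge of $c$, the second property fails in a precise way.

\begin{theorem}\label{th:over}
Let $\Omega:[1,\infty)\to[0,\infty)$ be nondecreasing, and let $y\mapsto\Omega(e^y)$ be convex. The following are
equivalent.
\begin{itemize}
\item[\rm(a)] $\int_1^\infty\Omega(c)\,c^{-2}\,dc=\infty$.
\item[\rm(b)] There is one sequence of stepsizes with which Algorithm \ref{alg} converges in norm on every problem of
every class $\cP(\gamma,c)$ with $c\ge1$, and satisfies $\sup_n\|x_n-x^\dagger\|\le3e^{\Omega(c)}\|x_1-x^\dagger\|$.
\item[\rm(c)] There are a prescribed scheme, with arbitrary real weights, and a constant $K$ such that for every
$t\in\mathbb R$ the iterates for $F(u)=(2+\ii t)u$ on $\mathbb C$ tend to $0$ and satisfy
$\sup_n|x_n|\le Ke^{\Omega(1+|t|)}|x_1|$.
\end{itemize}
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). Let $g$ be the right derivative of $\Omega(e^y)$ on $[0,\infty)$. It is nonnegative and
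nondecreasing, and it is unbounded by (a). Put $y_k=\inf\{y\ge0:g(y)\ge k\}$ and $\lambda_k=e^{-y_k}/105$. Then
$\lambda_k\downarrow0$, and by Tonelli's theorem
$$
105\sum_{k\ge1}\lambda_k=\int_0^\infty\lfloor g(y)\rfloor e^{-y}dy
\ge\int_0^\infty\bigl(\Omega(e^y)-\Omega(1)\bigr)e^{-y}dy-1=\infty .
$$
If $c\lambda_k>1/100$, then $1+5c\lambda_k\le105c\lambda_k$. Hence the first sum in Proposition \ref{est} is at most
$$
\sum_{k\ge1}(\log c-y_k)^+=\int_0^{\log c}\lfloor g(y)\rfloor\,dy\le\Omega(c),
$$
and (b) follows.

(b)$\Rightarrow$(c). The equation in (c) belongs to $\cP(1,1+|t|)$.

(c)$\Rightarrow$(a). Since $p_n(0)=1$, Lemma \ref{poisson} with $b=2$ gives
$\int\log|p_n(2+\ii t)|\,(4+t^2)^{-1}dt\ge0$ for all $n$. The functions $\log|p_n(2+\ii t)|$ tend to $-\infty$ pointwise
and are bounded above by $\log K+\Omega(1+|t|)$. If (a) fails, this majorant is integrable against $(4+t^2)^{-1}dt$. By
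Fatou's lemma the integrals then tend to $-\infty$, a contradiction.
\end{proof}

For example, MGRA1 can achieve the overshoot $O(\exp(c/\log(ec)))$. No prescribed scheme that converges on all problems
achieves $O(\exp(c/\log^2(e^2c)))$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The complexity of MGRA1}\label{main}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
An overshoot need not cost much time, because a component that grows quickly may also decay quickly. We therefore
construct problems in which a slow component records the size of a fast one.

Let $\Gamma=\{z\in\mathbb C:|z-3|=1\}$. For $t\in\mathbb R$ and $z\in\Gamma$, define an operator on
$\mathbb C^2=\mathbb R^4$ by
\begin{equation}\label{test}
F_{t,z}(u,w)=\bigl((2+\ii t)u,\ zw-|u|\bigr).
\end{equation}
For two points with difference $\Delta x=(\Delta u,\Delta w)$ we have
$$
\langle\Delta F_{t,z},\Delta x\rangle\ge2|\Delta u|^2+2|\Delta w|^2-|\Delta u||\Delta w|\ge\|\Delta x\|^2 .
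$$
If $\kappa\ge3$ and $|t|\le\kappa$, the Lipschitz constant of $F_{t,z}$ is at most $\kappa+3\le2\kappa$. Let $\sigma$ be
the uniform probability measure on $\Gamma$, and put
$$
d\omega(t)=\frac{21\,dt}{\pi(21^2+t^2)},\qquad
H_\kappa=L^2\bigl([-\kappa,\kappa]\times\Gamma,\ \omega\otimes\sigma;\ \mathbb R^4\bigr).
$$
For $\kappa\ge3$, the \emph{test problem} $(P_\kappa)$ is the equation $F(x)=0$ in $H_\kappa$, where
$F(x)(t,z)=F_{t,z}(x(t,z))$, with the constant function $x_1=(1,0)$ as starting point. It is strongly monotone, it belongs
to $\cP(1,\kappa)$, and its solution is $0$. The \emph{halving time} of a prescribed scheme is
$$
\tau(\kappa)=\inf\bigl\{n:\|x_{n+1}\|\le\tfrac12\|x_1\| \mbox{ on } (P_\kappa)\bigr\}\in\mathbb N\cup\{\infty\}.
$$
Multiplying $F$ by $\gamma$ has the same effect as multiplying all weights by $\gamma$, and this preserves $\cM_\alpha$.
The lower bounds below therefore hold for every fixed $\gamma$, even if $\gamma$ is known to the scheme.

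\begin{theorem}\label{th:low}
Let $0\le\alpha\le1$ and $A_\alpha=\min\{4,1/\alpha\}$, with $A_0=4$. For every scheme in $\cM_\alpha$ and every
$\delta>1$ there are infinitely many $\kappa=2^j$, $j\in\mathbb N$, such that
$$
\tau(\kappa)>\kappa^{\,A_\alpha-\delta/(\log_2\log_2\kappa)^2}.
$$
In particular, this holds with $A_0=4$ for Algorithm \ref{alg} with any positive stepsizes.
\end{theorem}

We prepare the proof with three lemmas. Fix a scheme in $\cM_\alpha$. On $(P_\kappa)$ its iterates are
$x_{n+1}(t,z)=(p_n(2+\ii t),W_n(t,z))$, where
\begin{equation}\label{W}
W_0=0,\qquad W_n(t,z)=\sum_{k=1}^nh_{n,k}\bigl(|p_{k-1}(2+\ii t)|-zW_{k-1}(t,z)\bigr).
\end{equation}
Thus $W_n(t,\cdot)$ is a polynomial. We write
$$
e_n(\kappa)=\|x_{n+1}\|_{H_\kappa},\qquad
\|p\|_\kappa^2=\int_{-\kappa}^{\kappa}|p(2+\ii t)|^2d\omega(t),\qquad S_n=\log p_n(-19).
$$
By \eqref{poly}, $p_n(-r)$ is a polynomial in $r$ of degree at most $n$, with nonnegative coefficients and constant term
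$1$. Hence $S_n\ge0$ and
\begin{equation}\label{coef}
|p_n(z)-1|\le e^{S_n}-1\quad(|z|\le19),\qquad |p_n(2+\ii t)|\le e^{S_n}|t|^n\quad(|t|\ge1).
\end{equation}
The first lemma shows that an earlier overshoot can be repaired only by making $S_n$ large, or by forgetting.

\begin{lemma}\label{record}
Let $0\le m\le n$, $n\ge1$, $\kappa\ge3$ and $\Lambda=2\kappa\exp(Dn^\alpha)$. Then
$$
\|p_m\|_\kappa\le2\Lambda+\Lambda^4e^{S_n}e_n(\kappa).
$$
In particular, if $e_n(\kappa)\le1/2$, then $\log\|p_m\|_\kappa\le S_n+4Dn^\alpha+4\log(2\kappa)$.
\end{lemma}
\begin{proof}
Fix $|t|\le\kappa$. Put $\mu=2+\ii t$, $P=\max_{0\le l\le n}|p_l(\mu)|$ and $g=W_n(t,\cdot)$. By \eqref{W},
$$
g(0)=\sum_{k=1}^nh_{n,k}|p_{k-1}(\mu)|\ge0 .
$$
Note that $1+|\mu|\exp(Dn^\alpha)\le\Lambda$. If $l\le n$ is not a trial step, then \eqref{poly} and \eqref{memory} give
$|p_l(\mu)|\le1+\Lambda g(0)$. If $l$ is a trial step, then $l-1$ is not, and
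$|p_l(\mu)|\le1+\Lambda g(0)+|\mu|e^D|p_{l-1}(\mu)|$. Consequently,
\begin{equation}\label{P}
P\le\Lambda\bigl(1+\Lambda g(0)\bigr).
\end{equation}

The numbers $q_l=(p_l(-19)-1)/19$ satisfy $q_0=0$ and $q_l=\sum_{k\le l}h_{l,k}(1+19q_{k-1})$. Induction in \eqref{W}
gives $|W_l(t,z)|\le Pq_l$ for $l\le n$ and $|z|\le19$. Thus $|g|\le Pe^{S_n}/19$ on this disc.

Write $g(z)=\sum_l g_l(z-3)^l$, and let $M(r)^2=\sum_l|g_l|^2r^{2l}$ be the mean of $|g|^2$ on the circle $|z-3|=r$. Two
applications of the Cauchy--Schwarz inequality give
$$
g(0)^2\le\tfrac{16}7M(4)^2\le\tfrac{16}7M(16)M(1)\le Pe^{S_n}M(1).
$$
Inserting this into \eqref{P}, we get
$$
P\le\Lambda+\Lambda^2\sqrt{Pe^{S_n}M(1)}\le\Lambda+\tfrac12P+\tfrac12\Lambda^4e^{S_n}M(1).
$$
Hence $|p_m(2+\ii t)|\le2\Lambda+\Lambda^4e^{S_n}\|W_n(t,\cdot)\|_{L^2(\sigma)}$. Taking norms in
$L^2([-\kappa,\kappa],\omega)$ proves the first claim. The second one follows because $2\Lambda\le\Lambda^4/2$.
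\end{proof}

The second lemma shows that success on one test problem causes an overshoot on a harder one.

\begin{lemma}\label{water}
Let $j\ge60$ be an integer and suppose that $\|p_n\|_{2^j}\le1/2$. Then $S_n>1/5$, and there is an integer $l>j$ such that
$$
\min\bigl\{n,\ \log\|p_n\|_{2^l}\bigr\}\ge\frac{2^{l-1}}{l^2}\,S_n .
$$
\end{lemma}
\begin{proof}
Write $S=S_n$. We have $\omega([-18,18])=\frac2\pi\arctan\frac67>\frac49$, and $|2+\ii t|\le19$ on this interval. By
\eqref{coef}, $\frac23(2-e^S)\le\frac12$. Hence $S\ge\log\frac54>\frac15$.

Lemma \ref{poisson} with $b=21$ gives
\begin{equation}\label{Sint}
S\le\int_{\mathbb R}\log|p_n(2+\ii t)|\,d\omega(t).
\end{equation}
Let $J\ge j$ be the least integer with $2^J/J^2\ge n/S$. We split the integral at $|t|=2^j$ and $|t|=2^J$, and use that
the density of $\omega$ is at most $7/t^2$. If $I\subset[-\kappa,\kappa]$ and $a=\omega(I)>0$, Jensen's inequality gives
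\begin{equation}\label{jensen}
\int_I\log|p_n(2+\ii t)|\,d\omega\le a\log\frac{\|p_n\|_\kappa}{\sqrt a}\le a\log^+\|p_n\|_\kappa+\sqrt a .
\end{equation}
For $I=[-2^j,2^j]$ we have $a\ge1/4$, so this part of the integral is nonpositive. For $I=\{2^{l-1}<|t|\le2^l\}$ we have
$a\le14\cdot2^{-l}$, and the terms $\sqrt a$ with $l>j$ add up to less than $1/20<S/4$. By \eqref{coef} and the choice of
$J\ge60$, the part $|t|>2^J$ is at most
$$
14\int_{2^J}^\infty\frac{S+n\log t}{t^2}\,dt\le14\Bigl(2^{-J}+\frac{1+J}{J^2}\Bigr)S\le\frac S4 .
$$
It follows from \eqref{Sint} and \eqref{jensen} that
$$
14\sum_{j<l\le J}2^{-l}\log^+\|p_n\|_{2^l}\ge\frac S2 .
$$
Since $14\sum_{l>j}l^{-2}<1/2$, some $l$ with $j<l\le J$ satisfies $\log\|p_n\|_{2^l}\ge2^lS/l^2$. Finally,
$j\le l-1<J$, so $n>2^{l-1}S/(l-1)^2$ by the minimality of $J$.
\end{proof}

We now alternate the two lemmas. Let $\nu(\kappa)=\inf\{n:e_n(\kappa)\le1/2\}$. Since $\|x_1\|\le1$, we have
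$\nu\le\tau$. Since $e_n(\kappa)$ is nondecreasing in $\kappa$, so is $\nu$.

\begin{lemma}\label{chain}
Suppose that $\nu(2^j)$ is finite for large $j$ and that $\nu(2^j)^\alpha=o(2^j/j^2)$. Then there are integers
$60\le j_0<j_1<\cdots$ such that the numbers
$$
n_k=\nu(2^{j_k}),\qquad s_k=\log_2S_{n_k},\qquad b_k=j_k-3\log_2j_k
$$
satisfy $s_k>-3$ and
\begin{equation}\label{rec}
s_{k+1}\ge s_k+b_{k+1},\qquad \log_2n_k\ge s_k+b_{k+1}\qquad(k\ge0).
\end{equation}
\end{lemma}
\begin{proof}
Choose $j_0\ge60$ so large that $\nu(2^l)<\infty$ and $4D\nu(2^l)^\alpha+4(l+1)\le2^l/(20l^2)$ for all $l\ge j_0$. Given
$j_k$, we have $\|p_{n_k}\|_{2^{j_k}}\le e_{n_k}(2^{j_k})\le1/2$. Lemma \ref{water} gives $S_{n_k}>1/5$ and an integer
$l>j_k$, which we take as $j_{k+1}$. It also gives the second inequality in \eqref{rec}. Since $n_k\le n_{k+1}$, Lemma
\ref{record} with $\kappa=2^l$ yields
$$
\frac{2^{l-1}}{l^2}S_{n_k}\le\log\|p_{n_k}\|_{2^l}\le S_{n_{k+1}}+4Dn_{k+1}^\alpha+4(l+1)
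\le S_{n_{k+1}}+\frac{2^{l}}{4l^2}S_{n_k}.
$$
Hence $S_{n_{k+1}}\ge2^lS_{n_k}/l^3$, which is the first inequality in \eqref{rec}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
Suppose that $\log_2\tau(2^j)\le(A_\alpha-\delta/(\log_2j)^2)\,j$ for all large $j$. Then
$\nu(2^j)^\alpha=o(2^j/j^2)$. This is clear for $\alpha=0$, and for $\alpha>0$ it follows from $\alpha A_\alpha\le1$.
Apply Lemma \ref{chain}, and fix $\delta'\in(1,\delta)$. By \eqref{rec}, $A_\alpha\le4$ and \eqref{psi},
$$
b_1+\dots+b_{k+1}\le3+\log_2n_k\le3+\psi_\delta(j_k)\le\psi_{\delta'}(b_k)
$$
for all large $k$. This contradicts Lemma \ref{bid}.
\end{proof}

Next we show that neither the exponent $4$ nor the threshold $\delta=1$ can be improved. For $k\ge1$ put
\begin{equation}\label{blocks}
U_k=2^k\sqrt k,\qquad \ell_k=U_k-U_{k-1},\qquad m_k=\lceil2^{U_k+k^2}\rceil,
\end{equation}
with $U_0=0$. Let the stepsizes consist of consecutive blocks, where block $k$ has $m_k$ stepsizes equal to
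$2^{-\ell_k}$. This sequence is nonincreasing and depends on no parameter of the problem.

\begin{theorem}\label{th:up}
Fix $\gamma>0$, $\varepsilon>0$ and $0<\delta<1$. If $\kappa=c/\gamma$ is large enough, then on every problem in
$\cP(\gamma,c)$, Algorithm \ref{alg} with the stepsizes defined by \eqref{blocks} satisfies
$$
\|x_{n+1}-x^\dagger\|\le\varepsilon\|x_1-x^\dagger\|\qquad\mbox{for all } n\ge\kappa^{\,4-\delta/(\log_2\log_2\kappa)^2}.
$$
\end{theorem}
\begin{proof}
Choose $k$ with $2^{\ell_k}<100c\le2^{\ell_{k+1}}$, so that $k\to\infty$ as $c\to\infty$. In Proposition \ref{est} we
have $m=m_1+\dots+m_k\le2m_k$. The first sum there is at most
$$
2m_k\log(1+5c)\le2m_k\ell_{k+1}=o(4^km_k).
$$
The stepsizes of block $k+1$ add up to at least $2^{U_k+(k+1)^2}\ge4^km_k$. For large $c$, the relative error is
therefore at most $\varepsilon$ whenever $n\ge2m_{k+1}$. Now $\ell_k\sim2^{k-1}\sqrt k$, so $\log_2\ell_k\sim k$, and
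$$
U_{k+1}-4\ell_k=2^{k+1}\bigl(\sqrt{k+1}-2\sqrt k+\sqrt{k-1}\bigr)\sim-2^{k-1}k^{-3/2}\sim-\frac{\ell_k}{(\log_2\ell_k)^2}.
$$
Fix $\delta'\in(\delta,1)$. Since $\ell_k\le\log_2\kappa+O(1)$, relation \eqref{psi} shows that, for large $c$,
$$
\log_2(2m_{k+1})\le U_{k+1}+(k+1)^2+2\le\psi_{\delta'}(\ell_k)\le\psi_\delta(\log_2\kappa).
$$
This completes the proof.
\end{proof}

Since $\cM_0\subset\cM_\alpha$, MGRA1 is thus optimal in $\cM_\alpha$, to second order in the exponent, for every
$\alpha\le1/4$. For $\alpha>1/4$ the exponent in Theorem \ref{th:low} is attained by a gradual restart. We include the
following scheme only to show this. Let
$$
u_1=2,\qquad u_{k+1}=\lceil(u_k+2\log_2u_k)/\alpha\rceil,\qquad N_k=2^{u_k}.
$$
Stage $k$ first performs $N_k$ steps $x_{n+1}=x_1+\exp(-N_k^{\alpha-1})(x_n-x_1)$. It then starts Algorithm \ref{alg}
afresh at the current point and performs $N_k$ steps with the constant stepsize $u_k/N_k$.

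\begin{theorem}\label{th:forget}
For $0<\alpha\le1$ this scheme belongs to $\cM_\alpha$. Fix $\gamma,\varepsilon>0$ and let $\kappa=c/\gamma\to\infty$.
There is a stage, ending after at most $\kappa^{1/\alpha+o(1)}$ steps, such that on every problem in $\cP(\gamma,c)$ the
error is at most $\varepsilon\|x_1-x^\dagger\|$ at the end of this stage and of each later one.
\end{theorem}
\begin{proof}
Since $N_{k+1}\ge4N_k$, a step with number $n$ in stage $k$ has $n\le3N_k$. A step of the first kind therefore
multiplies all weights by $\exp(-N_k^{\alpha-1})\ge\exp(-3n^{\alpha-1})$. By \eqref{weights}, the other steps change an
existing weight at most once, by the factor $\varphi^{-2}>1/e$. Hence \eqref{memory} holds with $D=1+3/\alpha$.

Let $x^\dagger=0$, and let $k$ be the first index with $100cu_k\le N_k$. For large $c$ we have $k\ge2$ and
$N_{k-1}<100cu_{k-1}$. Thus $u_{k-1}\le(1+o(1))\log_2c$, and $3N_k\le\kappa^{1/\alpha+o(1)}$.

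Let $l\ge k$. Then $100cu_l\le N_l$, and so $\log(1+5c)\le u_l$. Steps of the first kind are convex combinations, and at
most $2N_{l-1}$ steps of the second kind precede stage $l$. By \eqref{growth}, stage $l$ starts at a point of norm at most
$\exp(2N_{l-1}u_l)\|x_1\|$. For large $l$ we have $N_l^\alpha\ge N_{l-1}u_{l-1}^2\ge2N_{l-1}u_l$. Hence the norm is at
most $2\|x_1\|$ after the first half of the stage. By Proposition \ref{est} it is at most
$6\exp(-\gamma u_l/6)\|x_1\|$ after the second half. Since $k\to\infty$ as $c\to\infty$, the claim follows.
\end{proof}

Finally, we return to the remark in \cite{H} that MGRA1 does not converge linearly. Rates close to a linear one are
possible, but they raise the exponent.

\begin{theorem}\label{th:rate}
Let $1/2\le\beta\le1$. Suppose that Algorithm \ref{alg}, with a fixed sequence of positive stepsizes, has error
$O(\exp(-\eta n^\beta))$ on each test problem, where $\eta>0$ and the implied constant may depend on the problem. Then
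$\beta<1$ and
$$
\limsup_{\kappa\to\infty}\frac{\log\tau(\kappa)}{\log\kappa}\ge\frac1{\beta(1-\beta)} .
$$
Conversely, for $\beta<1$ the stepsizes $\lambda_n=n^{\beta-1}$ give such a rate on every problem in $\cP(\gamma,c)$. For
fixed $\gamma$ they halve the error within $O(\kappa^{1/(\beta(1-\beta))})$ iterations.
\end{theorem}
\begin{proof}
The polynomial $p_2$ has degree $2$, so $\|p_2\|_\kappa$ grows like $\kappa^{3/2}$. In Lemma \ref{record} we have
$\alpha=0$ and $\Lambda=2e^D\kappa$. Fix $\kappa$ with $\|p_2\|_\kappa\ge2\Lambda+1$. Then
$e^{S_n}e_n(\kappa)\ge\Lambda^{-4}$ for $n\ge2$, and hence $S_n\ge\eta n^\beta-O(1)$.

All halving times are finite, so Lemma \ref{chain} applies. By \eqref{rec}, $s_k\to\infty$, $n_k\to\infty$ and
$$
s_k\ge\beta\log_2n_k-O(1)\ge\beta(s_k+b_{k+1})-O(1).
$$
As $b_k\to\infty$, this excludes $\beta=1$. It also shows that $r_k=b_{k+1}/s_k$ satisfies
$r:=\limsup r_k\le1/\beta-1\le1$. If the upper limit in the theorem is finite, let $A$ be any larger number. Since
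$b_k\sim j_k$, relation \eqref{rec} gives, for large $k$,
$$
Ab_{k+1}\ge\log_2n_{k+1}\ge s_{k+1}(1+r_{k+1})\ge(s_k+b_{k+1})(1+r_{k+1}).
$$
Thus $1+r_{k+1}\le Ar_k/(1+r_k)$, and so $1+r\le Ar/(1+r)$. It follows that $r>0$ and $A\ge(1+r)^2/r$. The last expression
decreases on $(0,1]$, and at $r=1/\beta-1$ it equals $1/(\beta(1-\beta))$.

For the converse, put $y=(100c)^{1/(1-\beta)}$. In Proposition \ref{est} we have $m\le y$ and
$$
\sum_{k\le m}\log(1+5c\lambda_k)\le\sum_{k\le y}\Bigl(\log1.05+(1-\beta)\log\frac yk\Bigr)\le2y,\qquad
\sum_{m<k\le n}\lambda_k\ge n^\beta-y .
$$
The relative error is therefore at most $3\exp\bigl((2+\gamma/6)y-\gamma n^\beta/6\bigr)$, which gives both claims.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples of stepsize rules}\label{example}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
By Theorems \ref{th:low} and \ref{th:rate}, the rule $\lambda_n=1/\sqrt n$ already has the optimal exponent $4$. We
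consider two other choices.

\begin{example}
The experiments in \cite{H} run MGRA1 with $\lambda_n=1/(n+1)$. For these stepsizes, Proposition \ref{est} has
$m\le100c$ and a first sum of order $O(c)$, so $\log\tau(\kappa)=O(\kappa)$. In the other direction, \eqref{weights} and
\eqref{poly} give $p_n(-19)\le\prod_{k\le n}(1+19\lambda_k)$ by induction, so $S_n\le19\log(n+1)$. Lemma \ref{chain} gives
$S_{n_k}\ge2^{j_k}/(8j_k^3)$ for $k\ge1$. Hence
$$
\tau(\kappa)+1\ge\exp\Bigl(\frac{\kappa}{152(\log_2\kappa)^3}\Bigr)
$$
for infinitely many $\kappa$. So this rule needs almost exponentially many iterations in the worst case.
\end{example}

\begin{example}
Random positive stepsizes, drawn independently of the problem, do not improve the expected halving time. Suppose that
$\mathbb E\,\tau(2^j)\le2^{\psi_\delta(j)}$ for some $\delta>1$ and all large $j$, and let $1<\delta'<\delta$. By Markov's
inequality and the Borel--Cantelli lemma, almost surely
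$\tau(2^j)\le j^22^{\psi_\delta(j)}\le2^{\psi_{\delta'}(j)}$ for all large $j$. The test problems do not depend on the
stepsizes, so this contradicts Theorem \ref{th:low}.
\end{example}

\begin{remark}
The space $H_\kappa$ is infinite-dimensional so that one problem is hard at all times $n<\tau(\kappa)$. For each single
such $n$, some equation \eqref{test} in $\mathbb R^4$ with $|t|\le\kappa$ has relative error greater than $1/2$ after $n$
steps. Indeed, the squared relative error on $(P_\kappa)$ is an average of the squared relative errors on these equations.
\end{remark}

\begin{remark}
The lower bounds use $C=H$. They make no claim about a fixed bounded feasible set, such as the box in the experiments of
\cite{H}. They also do not cover stepsizes that depend on the iterates, such as the normalized steps of
\cite[Algorithm 4.2]{V} or the adaptive rules of \cite{ABM,HSM,M,STV}.
\end{remark}

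\begin{thebibliography}{99}
\bibitem{ABM} Alacaoglu, A., B\"ohm, A., Malitsky, Y.: Beyond the golden ratio for variational inequality algorithms.
arXiv:2212.13955
\bibitem{AS} Arjevani, Y., Shamir, O.: On the iteration complexity of oblivious first-order optimization algorithms.
arXiv:1605.03529
\bibitem{BM} Bach, F., Moulines, E.: Non-asymptotic analysis of stochastic approximation algorithms for machine learning.
Advances in Neural Information Processing Systems 24 (2011)
\bibitem{BO} Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems.
Math. Student 63, 123--145 (1994)
\bibitem{BDD} Bose, P., De Carufel, J.-L., Durocher, S.: Revisiting the problem of searching on a line. arXiv:1310.1048
\bibitem{CKNY} Chrobak, M., Kenyon, C., Noga, J., Young, N.E.: Incremental medians via online bidding.
Algorithmica 50, 455--478 (2008)
\bibitem{H} Hieu, D.V.: The convergence rate of a golden ratio algorithm for equilibrium problems. arXiv:1810.03564
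\bibitem{HCX} Hieu, D.V., Cho, Y.J., Xiao, Y.-B.: Golden ratio algorithms with new stepsize rules for variational
inequalities. arXiv:1904.07591
\bibitem{HSM} Hieu, D.V., Strodiot, J.J., Muu, L.D.: Modified golden ratio algorithms for solving equilibrium problems.
arXiv:1907.04013
\bibitem{JH} Jeong, Y., Hong, Y.: Silver rate is sharp for gradient descent. arXiv:2611.30100
\bibitem{K} Koosis, P.: The Logarithmic Integral I. Cambridge University Press (1988)
\bibitem{LS} L\'opez-Ortiz, A., Schuierer, S.: The ultimate strategy to search on $m$ rays?
Theoret. Comput. Sci. 261, 267--295 (2001)
\bibitem{M} Malitsky, Y.: Golden ratio algorithms for variational inequalities. Math. Program. 184, 383--410 (2020)
\bibitem{STV} Soe, S., Tam, M.K., Vetrivel, V.: GRAAL for variational inequalities revisited: sharp parameter range and
adaptive step sizes. arXiv:2610.34975
\bibitem{TFZH} Tsai, C.-E., Fatkhullin, I., Zhang, L., He, N.: Lower bounds for anytime acceleration of gradient descent.
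arXiv:2607.02053
\bibitem{V} Vinh, N.T.: Golden ratio algorithms for solving equilibrium problems in Hilbert spaces. arXiv:1804.01829
\bibitem{YLFH} Yang, J., Li, X., Fatkhullin, I., He, N.: Two sides of one coin: the limits of untuned SGD and the power of
adaptive methods. arXiv:2305.12475
\end{thebibliography}
\end{document}
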